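\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PT}{\text{BP-PT}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\Rmin}{R_{\min}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{Throughput Optimal Routing over Overlapping\\ FIFO Tunnels with Finite Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an overlay network, routers steer traffic through tunnels made of legacy forwarders. For non-overlapping tunnels, a threshold policy is known to be maximally stable while keeping every tunnel backlog below a constant that does not depend on the load. We obtain both guarantees for tunnels that overlap arbitrarily, provided that the underlay is wired and serves each link in FIFO order. The main step is a backlog bound for initially empty FIFO networks of any topology. It holds at every load up to and including $100\%$, and requires that cumulative inputs and link services stay within a bounded distance, from above and below, of constant rates. The bound is explicit, independent of the input rates, and exponential in a polynomial of the network size. Our policy does not need the underlay topology, but routers whose tunnels overlap must coordinate. We also show that exponential buffers cannot be avoided when link clocks may wander by one slot. In that setting there are acyclic networks with $n$ links in which every maximally stable policy must at times store $2^{\Omega(n)}$ slots' worth of traffic at the forwarders.
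\end{abstract}

\section{Introduction}

Dynamic routing schemes such as backpressure \cite{TE} reach the largest possible throughput, but they expect every node to take part in the decisions. An overlay relaxes this demand. A few upgraded nodes, the \emph{routers}, choose among \emph{tunnels}, which are fixed paths through legacy \emph{forwarders}. Well placed routers can recover the throughput of a fully upgraded network \cite{Jones}. The forwarders stay as they were, typically with one first-in first-out (FIFO) queue per link and a memory that cannot grow with the load. \emph{This paper asks whether the routers can extract the entire throughput region from such an underlay without ever overflowing it.}

Paschos and Modiano \cite{PM} showed that they can when tunnels do not overlap, under any work-conserving forwarding. Their policy is maximally stable and bounds each tunnel backlog by a load-independent constant. They left the overlapping case open. Rai, Singh and Modiano \cite{Rai} refuted the optimality of a natural heuristic for that case, and gave an optimal policy under the assumption that the forwarding discipline is universally stable. FIFO is not. The policies of Liang and Modiano \cite{LM} either assume that the uncontrolled nodes ignore their backlogs or drop packets. The finite-buffer policies of \cite{GLS,LMS} control every node, and their guarantees approach the full region as the buffers grow.

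The obstacle is that a FIFO network may be unstable although no link is overloaded. Andrews \cite{Andrews} showed that this can happen at arbitrarily low load with sessions that obey token-bucket constraints. Deterministic bounds for general topologies therefore need extra conditions, such as a load below $1/(d-1)$ for paths of $d$ links \cite{CLB}, or the solvability of a fixed point problem \cite{Bouillard}. A token bucket, however, limits a source only from above. A router can also keep its input from falling below a chosen rate, by sending dummy packets. We call such an input \emph{paced}. Our results are the following.
\begin{enumerate}
\item A FIFO network that starts empty and receives paced inputs has bounded backlog whenever no link is loaded above $100\%$. One explicit bound covers all feasible rates (Theorem~\ref{th:paced}).
\item A policy with a fixed threshold is maximally stable over arbitrarily overlapping FIFO tunnels (Theorem~\ref{th:opt}). It needs coordination among tunnels that overlap.
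\item Our threshold is exponentially large. If link clocks may wander by one slot, every maximally stable policy needs exponential buffers in the worst case (Theorem~\ref{th:lower}).
\end{enumerate}
\emph{Hence finite FIFO buffers of a sufficient size cost no throughput, whatever the overlap.}

The first result builds on Bramson's entropy function for FIFO fluid models \cite{Bramson96}, see also \cite{BDW}. It follows the plan of heavy traffic theory, which combines state space collapse \cite{Bramson98} with an oscillation inequality \cite{BEK,Williams}. Those works concern scaling limits. For one fixed rate vector, a bound with an unspecified constant can likely be extracted from them. We add an entropy argument that works on the packet-level sample path, and an oscillation inequality that is uniform in the spare capacities over an infinite horizon. A rate-independent bound of a similar kind is known for fully controlled networks under Max-Weight \cite{STG}.

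\section{System Model}

\subsection{Tunnels and Links}

The physical network has $n$ directed links, which do not interfere with each other. Let $\mathcal V$ be the set of routers and $\mathcal E$ the set of tunnels. Tunnel $p$ is a path of at most $d\le n$ distinct links from router $i(p)$ to router $j(p)$. Tunnels may share links in any pattern, including cyclic ones.

Time is slotted and packets have equal size. Link $e$ has an integer capacity $R_e\ge1$. The extreme capacities are $\Rmin$ and $\Rmax$, and we set
\[
K\triangleq\max\{10,\ n,\ |\mathcal E|,\ \Rmax/\Rmin\}.
\]
Link $e$ offers $C_e(t)$ transmission opportunities before slot $t$. We assume that, for a constant $\sigma\ge1$,
\begin{equation}\label{eq:service}
|C_e(t)-C_e(u)-R_e(t-u)|\le\sigma\quad\text{for all }u\le t.
\end{equation}
This includes the constant-capacity links of \cite{PM}, and also links whose clock wanders by a bounded amount.

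\subsection{Router Queues}

Each session $c$ has one destination router. In slot $t$, $A_i^c(t)\le A_{\max}$ packets of session $c$ arrive at router $i$. The arrivals are i.i.d.\ over slots with means $\lambda_i^c$. A session is present only at routers from which its destination can be reached, and uses only tunnels that end at such routers.

In slot $t$ the policy releases $\mu_p^c(t)$ packets of session $c$ into tunnel $p$, using dummy packets if it runs out of real ones. In the same slot $\phi_p^c(t)$ packets of the session leave the tunnel. Dummies are discarded at the exit, so the router backlogs satisfy
\begin{equation}\label{eq:Q}
Q_i^c(t+1)\le\Big(Q_i^c(t)-\sum_{p:\,i(p)=i}\mu_p^c(t)\Big)^++\sum_{p:\,j(p)=i}\phi_p^c(t)+A_i^c(t).
\end{equation}
At the destination $Q_i^c\equiv0$. The \emph{tunnel backlog} $F_p(t)$ counts the packets released into $p$ that have not yet left it. The system starts empty.

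\subsection{FIFO Forwarding Inside Tunnels}

A packet that is released, or crosses a link, joins the queue of its next link in the following slot. Let $X_p(t)$ count the packets released into $p$ before slot $t$. For $e\in p$, let $D_{pe}(t)$ count the packets of $p$ that crossed $e$ before slot $t$. The input count $U_{pe}$ is $X_p$ if $e$ is the first link of $p$, and is $D_{pf}$ if $f$ is the link before $e$. We write $Z_{pe}=U_{pe}-D_{pe}$, and we drop the index $p$ to denote sums over the tunnels on $e$. Links are work-conserving:
\begin{equation}\label{eq:wc}
D_e(t+1)=\min\{U_e(t),\ D_e(t)+C_e(t+1)-C_e(t)\}.
\end{equation}
Each queue is FIFO, and packets that join it in the same slot may be ordered in any way. The set of packets that have joined by slot $u$ and the set that left before slot $t$ are therefore nested. It follows that
\begin{equation}\label{eq:fifo}
|U_{pe}(u)-D_{pe}(t)|\le|U_e(u)-D_e(t)|\quad\text{for all }u,t.
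\end{equation}

The feasible tunnel rates form the polytope
\[
\mathcal P\triangleq\Big\{x\ge0:\ \sum_{p\ni e}x_p\le R_e\ \text{ for all }e\Big\}.
\]
With the absolute constant $c_0=10^7$, which we have not tried to optimize, let
\begin{equation}\label{eq:T0}
T_0\triangleq(\Rmax+\sigma)\exp\big(c_0\,d^3n^4\ln^3K\big).
\end{equation}

\begin{theorem}[Backlog of a Paced FIFO Underlay]\label{th:paced}
Consider a FIFO underlay that satisfies \eqref{eq:service} and is empty at time $0$. Let $x\in\mathcal P$, and suppose that for all tunnels
\begin{equation}\label{eq:paced}
|X_p(t)-X_p(u)-x_p(t-u)|\le\sigma,\qquad 0\le u\le t\le t_0.
\end{equation}
Then $F_p(t)\le T_0$ for all $p$ and all $t\le t_0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:paced}.\end{proof}

The bound holds on every sample path and depends on neither $x$ nor $t_0$. Any number of links may be exactly saturated. By \cite{Andrews}, no such bound holds if \eqref{eq:paced} is imposed only from above.

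\section{The Dynamic Routing Problem}

Let $\Pi$ be the class of all causal rules for choosing the releases $\mu_p^c(t)$. A policy in $\Pi$ may know the underlay and observe its state.

\begin{definition}[Stability]
The system is stable if every backlog $Q_i^c$ and $F_p$ has a time-averaged expectation with finite upper limit.
\end{definition}

Let $\Lambda(\mathcal V)$ be the set of $\boldsymbol\lambda=(\lambda_i^c)$ for which there are flows $f_p^c\ge0$ with
\begin{equation}\label{eq:region}
\lambda_i^c+\sum_{p:\,j(p)=i}f_p^c\le\sum_{p:\,i(p)=i}f_p^c,\qquad\Big(\sum_cf_p^c\Big)_{p\in\mathcal E}\in\mathcal P,
\end{equation}
where the first condition is imposed at routers other than the destination of $c$. Taking time averages shows that no policy is stable outside $\Lambda(\mathcal V)$ \cite{GNT}. We call $\boldsymbol\lambda$ \emph{interior} if $\boldsymbol\lambda+\epsilon\mathbf 1\in\Lambda(\mathcal V)$ for some $\epsilon\in(0,1]$. A policy is \emph{maximally stable} if it stabilizes every interior $\boldsymbol\lambda$. We seek such a policy whose tunnel backlogs obey one deterministic bound for all $\boldsymbol\lambda$.

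\section{The Proposed Routing Policy}

Partition the tunnels into \emph{groups}, so that tunnels in different groups share no link. A single group is always allowed, and a tunnel that overlaps no other can form its own group. The groups act independently and need not be synchronized.

Each group keeps a finite list $\mathcal X$ of candidate rate vectors for its tunnels. Initially the list contains every vector with entries in $[0,\Rmax]$ that have a common denominator at most $n!$. By Cramer's rule this includes all vertices of the group's polytope of feasible rates. As in the centralized policy of \cite{Rai}, a maximum weight rate vector is held for a frame. We add a draining period, and we use the threshold of \cite{PM} to detect infeasible candidates. Fix $T\ge T_0$.

\medskip
\noindent\rule{\linewidth}{0.4pt}
\begin{center}\textbf{Paced Threshold Backpressure ($\PT$) Policy}\end{center}
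\noindent\rule{\linewidth}{0.4pt}

Each group repeats the following frame, which starts with its tunnels empty.
\begin{enumerate}
\item For each tunnel let $\omega_p=\max_c\,[Q_{i(p)}^c-Q_{j(p)}^c]$, attained by session $c_p$. Choose $x\in\mathcal X$ that maximizes $\sum_p\omega_px_p$.
\item Let $L=\lceil(1+\hat Q)^{1/2}\rceil$, where $\hat Q$ is the largest backlog $Q_i^c$ at an endpoint of the group's tunnels.
\item In slot $\tau=1,\dots,L$ of the frame, check whether $F_p>T$ for some tunnel of the group. If so, raise an \emph{alarm}: delete $x$ from $\mathcal X$ and go to step 4. Otherwise release $\lfloor x_p\tau\rfloor-\lfloor x_p(\tau-1)\rfloor$ packets of session $c_p$ into each tunnel $p$.
\item Release nothing until the group's tunnels are empty.
\end{enumerate}
\noindent\rule{\linewidth}{0.4pt}

\begin{lemma}[Deterministic Bounds under $\PT$]\label{lem:det}
On every sample path $F_p(t)\le T+\Rmax$ for all $p$ and $t$, and no feasible vector is ever deleted from $\mathcal X$.
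\end{lemma}
\begin{proof}
A tunnel receives at most $\Rmax$ packets in a slot, and none when $F_p>T$. The releases in a frame satisfy \eqref{eq:paced}. If $x$ is feasible, Theorem~\ref{th:paced} rules out an alarm.
\end{proof}

\begin{theorem}[Maximal Stability with Finite Buffers]\label{th:opt}
Consider a FIFO underlay that satisfies \eqref{eq:service}, with tunnels that overlap arbitrarily. For any $T\ge T_0$, $\PT$ is maximally stable and keeps every tunnel backlog at most $T+\Rmax$. If $\boldsymbol\lambda+\epsilon\mathbf 1\in\Lambda(\mathcal V)$ with $\epsilon\in(0,1]$, the time-averaged expected router backlog is $O(1/\epsilon^2)$, with a constant that does not depend on $\boldsymbol\lambda$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:opt}.\end{proof}

The policy observes only router and tunnel backlogs. With a single group it needs no knowledge of the underlay beyond upper bounds on $K$, $\Rmax$ and $\sigma$. The routers of a group must share their backlogs at the start of a frame, and must signal alarms and empty tunnels to each other. The list $\mathcal X$ is exponentially long. If the topology is known, step 1 can instead solve a linear program over the feasible rates, and then no alarm occurs.

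\section{The Size of the Threshold}

Without overlap, and with constant capacities, a threshold of order $d^2\Rmax$ suffices \cite{PM}. Our $T_0$ is far larger. In the model \eqref{eq:service}, an exponential factor is forced on every policy.

\begin{theorem}[Exponential Buffers Are Necessary]\label{th:lower}
For every $k\ge1$ there is an acyclic FIFO underlay with $O(k)$ links and tunnels, $d=O(1)$, $\Rmax=128\Rmin$ and $\sigma=\Rmin$, and there is an interior $\boldsymbol\lambda$, with the following property. Under any policy in $\Pi$ that stabilizes $\boldsymbol\lambda$, with positive probability some tunnel at some time holds more than $2^{k-8}\Rmax$ packets at its forwarders. The link services are periodic and simultaneous arrivals are ordered by a fixed rule. Both may be known to the policy.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The construction tracks how far each tunnel lags behind its nominal schedule. A saturated link subtracts the mean lag from the lags of its tunnels. A link with very little spare capacity remembers the recent peak of a lag. From these two operations we build a stage of constant size that doubles the range of $127$ independent lags, and we connect $k$ such stages. Bennett et al.\ \cite{Bennett} also amplify jitter with paths of bounded length, using sources that are limited only from above. Their network grows geometrically with the number of amplification steps, while ours grows linearly.

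The theorem has two limitations. It needs time-varying service on a constant number of links, and its load is a fraction $1-2^{-\Theta(k^2)}$ of capacity.

\section{Conclusions}

Over a wired FIFO underlay, routers that pace their tunnels can achieve the whole throughput region with forwarder buffers of fixed size. When link clocks may wander, the worst-case buffer requirement, in units of $\Rmax+\sigma$, lies between $2^{\Omega(n)}$ and $2^{\mathrm{poly}(n,\log K)}$. We have not determined whether polynomial buffers suffice when capacities are exactly constant. We also leave open whether both guarantees can be obtained without coordination among overlapping tunnels.

\appendices

\section{Proof of Theorem~\ref{th:paced}}\label{app:paced}

We measure traffic in units of $\Rmin$ packets, so that $1\le R_e\le K$. Integrality of the counts plays no role. In these units let $\Delta=\Rmax+\sigma$. No count $X_p$ or $D_{pe}$ grows by more than $\Delta$ in a slot. At a real time $t$, counts are evaluated at $\lfloor t\rfloor$. We write $y=z\pm\delta$ for $|y-z|\le\delta$. Set
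\[
\eta=K^{-30n^2},\qquad \ell=\ln(1/\eta),\qquad \kappa=160d^2\ell,\qquad J=1+d\lceil32\kappa\ell\rceil .
\]
The numerical estimates below use $d\le n\le K$, $K\ge10$ and $K^{10}\ell\eta\le1$.

Let $M=\max_{e,\,t\le t_0}Z_e(t)$. We have $F_p\le dM$ and $d(5K)^J\Delta/\eta\le T_0$. It therefore suffices to derive a contradiction from
\begin{equation}\label{eq:big}
(5K)^J\Delta\le\eta M.
\end{equation}
We first show that all counts grow at almost their nominal rates over periods of length $2M$. We deduce that the backlogs obey almost linear equations, and then that these equations keep them below $M$.

\subsection{An Ideal Link}

Fix a link $e$. Let $a_p$, for $p\ni e$, be nondecreasing Lipschitz functions on $[0,t_0]$ that vanish at $0$, and let $a=\sum_pa_p$. Define
\[
b(t)=\min_{0\le u\le t}\,[a(u)+R_e(t-u)],\qquad q=\frac{a-b}{R_e},\qquad\psi(t)=t+q(t).
\]
These are the output, the delay and the departure time map of a fluid queue. We have $0\le b'\le R_e$, with $b'=R_e$ where $q>0$. Hence $R_e(\psi(t)-\psi(u))\ge a(t)-a(u)$ for $u\le t$. The relation
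\[
b_p(\psi(t))=a_p(t)
\]
thus defines nondecreasing $R_e$-Lipschitz functions $b_p$ on $[0,\psi(t_0)]$, which sum to $b$ on $[0,t_0]$. We call them the \emph{ideal outputs}. Almost everywhere,
\begin{equation}\label{eq:psi}
\psi'=a'/R_e\ \text{ where }q>0,\qquad\psi'=1\ \text{ where }q=0.
\end{equation}

\begin{lemma}[Accuracy of the Ideal Link]\label{lem:acc}
Let $\delta\ge\Delta$. If $a_p=U_{pe}\pm\delta$ on $[0,t_0]$ for all $p\ni e$, then $b_p=D_{pe}\pm5K\delta$ and $q\le M+5K\delta$ on $[0,t_0]$.
\end{lemma}
\begin{proof}
Unrolling \eqref{eq:wc} gives $D_e(t)=\min_{0\le u\le t}[U_e(u-1)+C_e(t)-C_e(u)]$, where $U_e$ vanishes at negative times. Each term differs from the corresponding term of $b(t)$ by at most $K\delta+K\Delta+\Delta$. So $b=D_e\pm(2K+1)\delta$, which also gives the bound on $q$.

Given $t$, choose $u\le t$ with $\psi(u)=t$. Then $b_p(t)=a_p(u)$ and $b(t)=a(u)$. By \eqref{eq:fifo},
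\[
|b_p(t)-D_{pe}(t)|\le\delta+|U_e(u)-D_e(t)|\le\delta+K\delta+(2K+1)\delta\le5K\delta.\qedhere
\]
\end{proof}

\subsection{Entropy Across an Ideal Link}

Let $h(y|\nu)=y\ln(y/\nu)-y+\nu$. Then $h(y|\nu)\le(y-\nu)^2/\nu$, and
\begin{equation}\label{eq:hell}
(\sqrt y-\sqrt\nu)^2\le h(y|\nu)\le\max\{5,\,4\ln(y/\nu)\}\,(\sqrt y-\sqrt\nu)^2 .
\end{equation}
To see \eqref{eq:hell}, put $r=\sqrt{y/\nu}$. Then $h/\nu=(r-1)^2+2r(r\ln r-r+1)$, and the last bracket lies in $[0,(r-1)^2]$. For $r\ge2$ we also have $h/\nu\le r^2\ln r^2\le4(r-1)^2\ln r^2$.

Some rates $x_p$ may be tiny or zero, so we use the reference rates $\nu_p=(1-\eta^8)x_p+\eta^8/K$. They satisfy $\sum_{p\ni e}\nu_p\le R_e$. For $y\le K$ and $\nu=\nu_p$, the factor in \eqref{eq:hell} is at most $40\ell$.

Fix $t_1\le t_0$. Let $\Theta=M/\eta^4$, $w(t)=e^{(t-t_1)/\Theta}$ and $\avg g=\int_0^{t_1}w(t)g(t)\,dt$. For a nondecreasing Lipschitz function $y$ define
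\[
H_p(y)=\avg{h(y'|\nu_p)},\qquad N_p(y)=\avg{(\sqrt{y'}-\sqrt{\nu_p})^2}^{1/2}.
\]
The \emph{dissipation} of the ideal link is $S=R_e\avg{h(\psi'|1)}$. The first inequality below is a discounted form of the computation in \cite{Bramson96}.

\begin{lemma}[Entropy Balance]\label{lem:ent}
If $q\le2M$, then
\begin{align}
(1-3K\eta)\sum_pH_p(b_p)+S&\le\sum_pH_p(a_p)+2\eta^3M,\label{eq:bal}\\
N_p(b_p)&\le e^{\eta^4}\Big(N_p(a_p)+\sqrt{\nu_pS/R_e}\Big).\label{eq:tri}
\end{align}
\end{lemma}
\begin{proof}
Let $\nu=\sum_{p\ni e}\nu_p$ and $s=R_e-\nu\ge0$. Almost everywhere $b_p'(\psi)\psi'=a_p'$, where products with $\psi'=0$ are read as zero. By \eqref{eq:psi}, $a'\ln\psi'=R_e\psi'\ln\psi'$. Therefore
\begin{align*}
\psi'\sum_ph(b_p'(\psi)|\nu_p)&=\sum_ph(a_p'|\nu_p)-a'\ln\psi'+\nu(\psi'-1)\\
&=\sum_ph(a_p'|\nu_p)-R_eh(\psi'|1)-sq'.
\end{align*}
Apply $\avg\cdot$ to both sides. We have $w(\psi(t))\le e^{2\eta^4}w(t)$ and $\psi(t_1)\ge t_1$. After a change of variables, the left side is thus at least $e^{-2\eta^4}\sum_pH_p(b_p)$. Integration by parts gives
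\[
-s\avg{q'}\le\frac s\Theta\avg q\le2\eta^4\avg{s\mathbf 1_{q>0}}.
\]
Where $q>0$ we have $\sum_pb_p'=R_e$. There, \eqref{eq:hell} and the triangle inequality give
\[
\sum_ph(b_p'|\nu_p)\ge(\sqrt{R_e}-\sqrt\nu)^2\ge s^2/(4K).
\]
Since $s\le\eta^3+s^2/(4\eta^3)$, we obtain $-s\avg{q'}\le2\eta^3M+2K\eta\sum_pH_p(b_p)$. This proves \eqref{eq:bal}.

The same change of variables gives $N_p(b_p)^2\le e^{2\eta^4}\big\langle(\sqrt{a_p'}-\sqrt{\nu_p\psi'})^2\big\rangle$. Now \eqref{eq:tri} follows from the triangle inequality and $(\sqrt{\psi'}-1)^2\le h(\psi'|1)$.
\end{proof}

\subsection{Smoothing the Sample Path}

\begin{lemma}[Almost Constant Rates]\label{lem:flat}
Assume \eqref{eq:big}. Let $Y$ be $X_p$ or $D_{pe}$. If $0\le u\le t\le t_0$ and $t-u\le2M$, then
\[
Y(t)-Y(u)=x_p(t-u)\pm4\eta M.
\]
\end{lemma}
\begin{proof}
For $X_p$ this follows from \eqref{eq:paced}. For $D_{pe}$ we pass the sample path repeatedly through ideal links. Each pass loses a factor $5K$ in accuracy, while every $d$ passes remove a fixed fraction of the entropy.

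Let $y^0_{pe}$ be the linear interpolation of $D_{pe}$. In \emph{sweep} $j=0,\dots,J-1$, the ideal link $e$ receives from tunnel $p$ the input $x_pt$ if $e$ is the first link of $p$, and the input $y^j_{pf}$ if $f$ is the link before $e$. Its ideal outputs, restricted to $[0,t_0]$, define $y^{j+1}_{pe}$. Lemma~\ref{lem:acc} gives by induction
\begin{equation}\label{eq:close}
y^j_{pe}=D_{pe}\pm(5K)^j\Delta .
\end{equation}
By \eqref{eq:big}, it also gives $q\le2M$ in every sweep.

Take $t_1=t$. Let $E_j=\sum_p\sum_{e\in p}H_p(y^j_{pe})$, and let $S_j$ be the total dissipation of all links in sweep $j$. Since $h(x_p|\nu_p)\le\eta^8K^3$, the entropies $H_p$ of the linear inputs sum to at most $K^4\eta^8\Theta\le\eta^3M$. Each $y^j_{pe}$ is the input of at most one link. Summing \eqref{eq:bal} over the links therefore gives
\begin{equation}\label{eq:sweep}
(1-3K\eta)E_{j+1}+S_j\le E_j+3K\eta^3M.
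\end{equation}

The function $y^{j+d}_{pe}$ arises from the linear input of $p$ by passing through at most $d$ ideal links, in sweeps with indices in $[j,j+d-1]$. Apply \eqref{eq:tri} along this chain and square the result. By Cauchy--Schwarz this costs a factor $e^{2d\eta^4}(d+1)\le4d$. Now sum over $e\in p$ and over $p$, use $\sum_{p\ni f}\nu_p\le R_f$ at every link $f$, and use $H_p\le40\ell N_p^2$. We get
\begin{equation}\label{eq:coerce}
E_{j+d}\le\kappa\Big(\eta^3M+\sum_{i=j}^{j+d-1}S_i\Big).
\end{equation}
On the other hand, $d$ applications of \eqref{eq:sweep} give
\[
(1-3dK\eta)\Big(E_{j+d}+\sum_{i=j}^{j+d-1}S_i\Big)\le E_j+3dK\eta^3M.
\]
Since $3dK\eta\le1/(4\kappa)$, combining this with \eqref{eq:coerce} yields
\[
\Big(1+\frac1{2\kappa}\Big)E_{j+d}\le E_j+4K^2\eta^3M.
\]
Ideal outputs have slope at most $K$, so $E_1\le40\ell K^3\Theta\le M/\eta^5$. We iterate $\lceil32\kappa\ell\rceil$ times and use $1+1/(2\kappa)\ge e^{1/(4\kappa)}$:
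\[
E_J\le\eta^8E_1+8\kappa K^2\eta^3M\le\frac{\eta^2M}{16K}.
\]

Let $y=y^J_{pe}$. On $[u,t]$ we have $w\ge1/2$ and $|y'-\nu_p|\le2\sqrt K\,|\sqrt{y'}-\sqrt{\nu_p}|$. By Cauchy--Schwarz and \eqref{eq:hell},
\[
|y(t)-y(u)-\nu_p(t-u)|\le4\sqrt{KME_J}\le\eta M.
\]
Replacing $\nu_p$ by $x_p$ costs at most $\eta M$. Replacing $y$ by $D_{pe}$ costs at most $2\eta M$, by \eqref{eq:close} and \eqref{eq:big}.
\end{proof}

\begin{lemma}[Composition of the Queues]\label{lem:comp}
Assume \eqref{eq:big}, and let $z_e=Z_e/R_e$. Then $Z_{pe}(t)=x_pz_e(t)\pm11K\eta M$ for all integers $t\le t_0$.
\end{lemma}
\begin{proof}
Let $u\le t$ be the largest integer with $U_e(u)\le D_e(t)$. If $u=t$, the queue is empty and there is nothing to prove. Otherwise let $\tau=t-u$. Since $D_e(t)<U_e(u+1)$, the link uses all of its opportunities in slots $u+1,\dots,t-1$, and in these slots it sends less than $Z_e(u+1)\le M$. By \eqref{eq:service},
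\[
\tau\le M+\Delta\le2M,\qquad D_e(t)-D_e(u)=R_e\tau\pm2\Delta.
\]
By \eqref{eq:fifo}, $D_{pe}(t)=U_{pe}(u)\pm K\Delta$. Lemma~\ref{lem:flat} applied to $U_{pe}$ then gives $Z_{pe}(t)=x_p\tau\pm5\eta M$. Applied to $D_{pe}$, it gives $D_{pe}(t)-D_{pe}(u)=x_p\tau\pm4\eta M$. Summing both relations over $p$ and comparing them, we get $Z_e(t)=R_e\tau\pm10K\eta M$. The claim follows because $x_p\le R_e$.
\end{proof}

\subsection{A Uniform Oscillation Inequality}

The next lemma is proved by induction on the number of coordinates that come near zero, as in \cite{BEK,Williams}. To make it uniform in the drift, we compress the gaps between the entries of the drift, in the spirit of \cite{FT}. Norms are Euclidean.

\begin{lemma}\label{lem:osc}
Let $G$ be an $n\times n$ matrix with $\|G\|\le K^2$ and $v^\top Gv\ge|v|^2/2$ for all $v$. Let $s\ge0$ be any vector. Suppose that $z(0)=0,z(1),\dots,z(t_0)$ are nonnegative vectors whose coordinates change by at most $\delta$ per step, and that
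\begin{equation}\label{eq:lin}
\big(G(z(t)-z(u))\big)_e=-s_e(t-u)\pm\delta
\end{equation}
whenever $z_e>\delta$ at all of the times $u,\dots,t-1$. Then $z_e(t)\le K^{14n^2}\delta$ for all $e$ and $t$.
\end{lemma}
\begin{proof}
\emph{Weights.} Order the coordinates so that $s_1\ge\dots\ge s_n$. Let $\pi_1=1$ and $\pi_{i+1}=\pi_i\max\{s_{i+1}/s_i,\,K^{-4}\}$, with $0/0=0$. Then $K^{4-4n}\le\pi_i\le1$. For a set $I$ of coordinates, let $v^I$ be the vector supported on $I$ with $(Gv^I)_e=s_e$ for $e\in I$. We claim that
\begin{equation}\label{eq:cone}
\pi^\top v^I\ge\gamma|v^I|,\qquad\gamma\triangleq K^{-4n}.
\end{equation}
We may assume $v=v^I\ne0$. Let $i=\min I$, so that $0<s_i\le K^2|v|$. For $j\ge i$, the numbers $\pi_j/\pi_i$ and $s_j/s_i$ are equal or both lie in $[0,K^{-4}]$. Also $s^\top v=v^\top Gv\ge|v|^2/2$. Hence
\[
\frac{\pi^\top v}{\pi_i}\ge\Big(\frac1{2K^2}-\frac{\sqrt n}{K^4}\Big)|v|\ge K^{-4}|v|,
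\]
which proves \eqref{eq:cone}.

For $0\le k\le n$ let $\Phi_k(y)=\pi^\top y+(1-k/n)\gamma|y|$. This function is subadditive and is at most $K|y|$. By \eqref{eq:cone}, $\Phi_k(-\tau v^I)\le0$ for all $\tau\ge0$.

\emph{Intervals with small endpoints.} Call $e$ \emph{low} on $[u,t]$ if $z_e\le\delta$ at one of the times $u,\dots,t-1$. Suppose that a set $B$ contains all low coordinates, and that $z_e(u),z_e(t)\le r$ for $e\in B$, where $r\ge\delta$. Let $I$ be the complement of $B$, and let $y=z(t)-z(u)+(t-u)v^I$. Then $|y_B|\le\sqrt n\,r$, and $|(Gy)_I|\le\sqrt n\,\delta$ by \eqref{eq:lin}. Since $\|G_{II}^{-1}\|\le2$, we get $|y|\le\sqrt n\,(3+2K^2)r\le K^3r$. Thus
\begin{equation}\label{eq:face}
\Phi_k(z(t)-z(u))\le K^4r\quad\text{for every }k.
\end{equation}

\emph{Induction.} Let $\delta_k=K^{4+k(4n+6)}\delta$. We show that $\Phi_k(z(t)-z(u))\le\delta_k$ whenever at most $k$ coordinates are low on $[u,t]$. For $k=0$ this is \eqref{eq:face} with $r=\delta$.

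For $k\ge1$, let $B$ be the set of low coordinates and let $r=\delta+n\delta_{k-1}/\gamma$. Call a time \emph{near} if $z_e\le r$ at that time for all $e\in B$. We cut $[u,t]$ into pieces from left to right. Let $u'<t$ be the current left endpoint.

a) If $u'$ is not near, pick $e\in B$ with $z_e(u')>r$. The piece ends at the first time with $z_e\le\delta$, or at $t$ if there is no such time up to $t$. At most $k-1$ coordinates are low on this piece, so its increment $y$ has $\Phi_{k-1}(y)\le\delta_{k-1}$. If the piece is not the last one, then $|y|\ge r-\delta$, and so
\[
\Phi_k(y)=\Phi_{k-1}(y)-\gamma|y|/n\le0.
\]

b) If $u'$ is near, the piece runs to the last near time in $[u',t]$, and one step further unless that time is $t$. By \eqref{eq:face}, its increment has $\Phi_k\le K^4r+K^2\delta$. This case occurs at most once.

By subadditivity, $\Phi_k(z(t)-z(u))\le\delta_{k-1}+K^4r+K^2\delta\le\delta_k$. This completes the induction. For $k=n$ and $u=0$ we get $\pi^\top z(t)\le\delta_n$. Hence $z_e(t)\le K^{4n-4}\delta_n\le K^{14n^2}\delta$.
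\end{proof}

\subsection{Completing the Proof}

Let $s_e=R_e-\sum_{p\ni e}x_p\ge0$ and $G_{ee}=R_e$. For $f\ne e$, let $G_{ef}$ be the total rate $x_p$ of the tunnels that cross $f$ and later cross $e$. All entries are at most $K$, so $\|G\|\le K^2$. Moreover,
\[
v^\top Gv=\sum_eR_ev_e^2+\frac12\sum_px_p\Big[\Big(\sum_{e\in p}v_e\Big)^2-\sum_{e\in p}v_e^2\Big]\ge\frac12|v|^2 .
\]
The released traffic that has yet to cross $e$ is queued at $e$ or upstream of $e$. By Lemma~\ref{lem:comp},
\[
\sum_{p\ni e}X_p(t)-D_e(t)=(Gz(t))_e\pm11K^3\eta M.
\]
Let $\delta=K^5\eta M$. Each $z_e$ changes by at most $K\Delta\le\delta$ per slot. While $z_e>\delta$, link $e$ uses all of its opportunities. Over such an interval $[u,t]$, the left side above changes by $-s_e(t-u)\pm(K+1)\sigma$, by \eqref{eq:service} and \eqref{eq:paced}. So \eqref{eq:lin} holds, and Lemma~\ref{lem:osc} gives
\[
Z_e(t)\le K^{14n^2+6}\eta M<M\quad\text{for all }e\text{ and }t\le t_0.
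\]
This contradicts the definition of $M$.\hfill$\square$

\section{Proof of Theorem~\ref{th:opt}}\label{app:opt}

Lemma~\ref{lem:det} bounds the tunnel backlogs, so it remains to treat the routers. Implied constants may depend on the network, the sessions, $A_{\max}$, $T$ and the initial list, but not on $\boldsymbol\lambda$. Router backlogs change by $O(1)$ per slot. Step 4 lasts $O(1)$ slots, because the tunnels hold $O(1)$ packets and the links are work-conserving.

Let $f$ satisfy \eqref{eq:region} for $\boldsymbol\lambda+\epsilon\mathbf 1$. Let $\|Q\|=\sum_{i,c}Q_i^c$ and $\mathcal L=\frac12\sum_{i,c}(Q_i^c)^2$. By \eqref{eq:region},
\[
\sum_{p,c}f_p^c\big(Q_{i(p)}^c-Q_{j(p)}^c\big)\ge\sum_{i,c}(\lambda_i^c+\epsilon)Q_i^c.
\]
Squaring \eqref{eq:Q} therefore gives
\begin{equation}\label{eq:drift}
\mathbb E[\mathcal L(t+1)-\mathcal L(t)]\le O(1)-\epsilon\,\mathbb E\|Q(t)\|+\sum_g\mathbb E\Psi_g(t).
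\end{equation}
Here $g$ ranges over the groups and, with all variables taken at time $t$,
\[
\Psi_g=\sum_{p\in g}\sum_c\Big[f_p^c\big(Q_{i(p)}^c-Q_{j(p)}^c\big)-Q_{i(p)}^c\mu_p^c+Q_{j(p)}^c\phi_p^c\Big].
\]

We claim that $\Psi_g$ sums to at most $O(L^2)$ over any initial part of a frame. Suppose that this part has $\tau\le L$ releasing slots, so that its length is $\tau+O(1)$. Freezing the backlogs at their initial values changes the sum by $O(L^2)$. By Lemma~\ref{lem:det} the list still contains all vertices, so $\omega^\top x$ is at least the weight of any feasible rate vector. With frozen backlogs, the terms with $f$ thus sum to at most $(\tau+O(1))\,\omega^\top x$. The tunnels start empty, so no more packets leave them than are released. The other terms therefore sum to at most
\[
-\sum_p\omega_p\lfloor x_p\tau\rfloor\le-\tau\,\omega^\top x+O(\hat Q).
\]
Since $\omega^\top x=O(\hat Q)$ and $\hat Q\le L^2$, the claim follows.

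Now sum \eqref{eq:drift} over $t<N$. A completed frame without an alarm has at least $L$ slots. In each of them $\|Q(t)\|\ge\hat Q-O(L)$, and so $L=O(\sqrt{1+\|Q(t)\|})$. Such a frame thus contributes at most $O(\sqrt{1+\|Q(t)\|})$ for each of its slots $t$. Every alarm deletes a candidate, so there are only $O(1)$ other frames, including the unfinished ones. Each of these has $L^2=O(N)$.

Let $\bar Q=\frac1N\sum_{t<N}\mathbb E\|Q(t)\|$. Since $\mathcal L(0)=0\le\mathcal L(N)$, Jensen's inequality gives $\epsilon\bar Q\le O\big(\sqrt{1+\bar Q}\big)$. Hence $\bar Q=O(1/\epsilon^2)$ for every $N$.\hfill$\square$

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\subsection{The Network}

Let $V=2^{c_1k}$, where $c_1$ is a sufficiently large absolute integer, and set
\[
R_0=V^{2k+2},\qquad P=V^{2k+3},\qquad v_i=V^{-2i-2}\quad(0\le i\le k).
\]
Every tunnel has its own pair of routers, its own session, and a private \emph{input link} of capacity $R_0$. A link that carries $m$ tunnels has \emph{slack} $s$ if its capacity is $(1+s)mR_0$. A \emph{bundle} consists of $8$ numbered tunnels. For $a,j\in\mathbb F_2^7$, let $\chi_j(a)=(-1)^{a\cdot j}$.

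Stage $i=1,\dots,k$ has $127$ input bundles, indexed by $a\ne0$. It also has new bundles, which start in this stage: one with index $a=0$, and two, $B_j^+$ and $B_j^-$, for each $j\ne0$. \emph{Layer} $r\in\{1,\dots,8\}$ consists of the $r$th tunnel of each of the $128$ bundles $a$. The stage has the following links.
\begin{itemize}
\item Link $(r,0)$ has slack $0$ and carries layer $r$.
\item For $j\ne0$, link $(r,j,\pm)$ has slack $0$. It carries $B_j^\pm$ and the $64$ tunnels of layer $r$ with $\chi_j(a)=\pm1$.
\item For $j\ne0$, \emph{detector} $j$ has slack $v_i$ and carries $B_j^+$.
\end{itemize}
Tunnels visit their links in lexicographic order of $(r,j)$, with $j=0$ first, and visit the detectors last. After its detector, $B_j^+$ becomes input bundle $j$ of the next stage, if there is one. All other tunnels end. Private links of slack $1$ lead each tunnel from one listed link to the next, and finally to its exit router.

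The network is acyclic, with $n=O(k)$, $|\mathcal E|=O(k)$ and $d=O(1)$. All capacities are integers, $\Rmin=R_0$ and $\Rmax=128R_0$. The rate $R_0$ on every tunnel is feasible. All links have constant capacity, except for the input links of the input bundles of stage 1, whose service is specified below.

In this appendix counts are interpolated linearly between slots. A link serves its packets in order of the real time at which $U_{pe}$ first reaches their number, with ties broken by tunnel index. This rule is FIFO. Taking for $u$ the time attached to the last packet served, we see that for each integer $t$ there is a real $u\le t$ with
\begin{equation}\label{eq:stamp}
U_{pe}(u)-1\le D_{pe}(t)\le U_{pe}(u)\quad\text{for all }p\ni e.
\end{equation}

\subsection{The Effect of One Link}

The \emph{lag} of a tunnel's count $Y$ is $t-Y(t)/R_0$. A \emph{profile} is a $P$-periodic function on the integers, interpolated linearly, with slope at most $v_0$ in absolute value. A count \emph{follows} the profile $f$ with error $\delta$ on an interval if its lag there is $f+\text{const}\pm\delta$. Define
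\[
\mathsf M_sf(t)=\max_{\tau=0,1,\dots}\,[f(t-\tau)-s\tau].
\]
Only $\tau<P$ matters in this maximum. For a profile $f$, the function $\mathsf M_0f$ is constant and $\mathsf M_1f=f$.

\begin{lemma}\label{lem:link}
Consider a link of the network, other than an input link, with $m$ tunnels and slack $s$. Let $1/V\le\delta\le1$. Suppose that on $[t_1,t_2]$ we have $Z_e\le2^{k-1}mR_0$, and that the inputs follow profiles $f_p$ with error $\delta$. Let $\bar f$ be the mean of these profiles. Then on $[t_1+2P,t_2]$ the outputs follow $f_p-\bar f+\mathsf M_s\bar f$ with error $6\delta$.
\end{lemma}
\begin{proof}
Let $\xi_p$ be the input lags and $\bar\xi$ their mean, and let $y$ be the mean output lag. Equation \eqref{eq:wc} reads $y(t+1)=\max\{\bar\xi(t)+1,\ y(t)-s\}$. Hence
\[
y(t)=\max\Big\{y(t_1)-s(t-t_1),\ \ 1+\max_{0\le\tau<t-t_1}[\bar\xi(t-1-\tau)-s\tau]\Big\}.
\]
Let $t\ge t_1+2P$. If $s=0$, the first entry is constant and the second is constant up to $\delta$. If $s>0$, then $sP\ge V$ and $y(t_1)\le\bar\xi(t_1)+2^{k-1}$. The first entry is then dominated by the term with $\tau<P$ and $t-1-\tau\equiv t_1\pmod P$. In both cases $y(t)=\mathsf M_s\bar f(t-1)+\text{const}\pm\delta$, and therefore
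\[
y(t)=\mathsf M_s\bar f(t)+\text{const}\pm2\delta .
\]

Take $u$ as in \eqref{eq:stamp}. Then $U_e(t)-U_e(u)\le Z_e(t)$, while at least $(2^{k+1}-2)mR_0$ packets arrived in the last $2^{k+2}$ slots. So $t-u\le2^{k+2}$. The output lag of $p$ at time $t$ is $t-u+\xi_p(u)\pm1/R_0$. Comparing this with its mean over $p$, we find that the output lag equals
\[
y(t)+\xi_p(u)-\bar\xi(u)\pm2/R_0 .
\]
Finally, $\xi_p(u)-\bar\xi(u)=f_p(t)-\bar f(t)+\text{const}\pm(2\delta+2^{k+3}v_0)$. Both $2^{k+3}v_0$ and $2/R_0$ are at most $\delta$.
\end{proof}

\subsection{Doubling the Lags}

Let
\[
\Gamma=\frac12\sum_{r=1}^8\Big(\frac89\Big)^r=4\Big(1-\Big(\frac89\Big)^8\Big)\in(2,3).
\]
We choose profiles backwards through the stages. Suppose that the outputs of stage $i$ are to follow target profiles $g_j$, with values in $[0,2^i]$ and slopes at most $v_i$. For $i=k$, every $g_j$ is the triangular wave of period $P$ between $0$ and $2^k$.

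Divide each period of length $V^{2i+1}$ into $128$ equal parts, indexed by $j$. Let $\beta_j$ be a triangular pulse of height $1$ on part $j$ of every period, and zero elsewhere. At integer times define
\[
\alpha_j=g_j\beta_j/\Gamma,\qquad f_a=\sum_{j\ne0}\alpha_j\,\frac{1-\chi_j(a)}2 .
\]
The pulses do not overlap, so $f_a$ takes values in $[0,2^{i-1}]$. Also $f_0=0$ and $f_a(0)=0$. Any combination of the $\alpha_j$ with coefficients in $[-3,3]$ has slope at most $2^{k+18}V^{-2i-1}\le v_{i-1}$. So the $f_a$ are valid targets for stage $i-1$, and all the functions below are profiles.

Suppose that bundle $a$ enters the stage with profile $f_a$, and each $B_j^\pm$ with profile $0$. We apply Lemma~\ref{lem:link} link by link, ignoring constants and, for now, errors. Links of slack $1$ change nothing. Link $(r,0)$ subtracts the mean and leaves tunnel $a$ of layer $r$ with the profile
\[
\sum_{j\ne0}\theta_j\chi_j(a),\qquad\theta_j=-\alpha_j/2.
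\]

Now consider the two links $(r,j,\pm)$, and suppose that $B_j^\pm$ arrive with profiles $\pm\zeta$. Every $\chi_{j'}$ with $j'\ne0,j$ has mean zero on both sets $\{\chi_j=\pm1\}$. The mean profiles on the two links are therefore $\pm(8\theta_j+\zeta)/9$. Subtracting them changes only the coefficient of $\chi_j$ in layer $r$. In particular, that coefficient is still $-\alpha_j/2$ when the layer reaches these two links. The bundles leave with the profiles $\pm\frac89(\zeta+\alpha_j/2)$. After eight layers, $B_j^+$ has the profile $\Gamma\alpha_j=g_j\beta_j$.

The detector turns this into $\mathsf M_{v_i}(g_j\beta_j)$. Since $g_j\ge0$ has slope at most $v_i$, the result is at most $g_j$. Since $\beta_j=1$ once in every $V^{2i+1}$ slots, the result is at least $g_j-2v_iV^{2i+1}=g_j-2/V$. The stage thus produces its targets, with an additional error of $2/V$.

The profiles $f_a$ of stage 1 take values in $[0,1]$. We give each input link of its bundle $a$ the service
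\[
C_e(t)=\lfloor R_0(t-f_a(t))\rfloor .
\]
This function is nondecreasing, has periodic increments, and satisfies \eqref{eq:service} with $\sigma=R_0$.

\subsection{Completing the Proof}

Let $W=(2n+1)P$ and $\epsilon=1/(2|\mathcal E|R_0W)=2^{-\Theta(k^2)}$. Give every session the rate $(1-\epsilon)R_0$, which is an interior point. Suppose that a policy stabilizes these rates, and that almost surely no tunnel ever holds more than $2^{k-8}\Rmax=2^{k-1}R_0$ packets at its forwarders.

By stability, the expected total backlog is bounded along some sequence of times $t\to\infty$. At these times, the expected number of opportunities left unused by the input links is at most
\[
|\mathcal E|\epsilon R_0t+O(1)=t/(2W)+O(1).
\]
So with positive probability there are $W$ consecutive slots in which every input link uses all of its opportunities.

In such a window, the output of each input link follows its prescribed profile with error $1/R_0\le1/V$. Apply Lemma~\ref{lem:link} to the other links in topological order. Each link shortens the window by at most $2P$. It multiplies the error by at most $8$, including the additional error at a detector. Since $n=O(k)$ does not depend on $c_1$, we can choose $c_1$ so that $8^n/V\le1/4$.

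During the last $P$ slots of the window, a tunnel that leaves a detector of stage $k$ therefore follows the triangular wave with error $1/4$. Its lag there varies by at least $2^k-1/2$, while its lag after its input link is constant. The difference of these two lags, multiplied by $R_0$, is the number of the tunnel's packets between the two points. This number is nonnegative, so at some time it is at least $(2^k-1/2)R_0>2^{k-1}R_0$. This is a contradiction.\hfill$\square$

\end{document}
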